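# Purification and the approximate complexity of monitored random circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of gates needed to prepare a typical output state of a monitored Haar-random circuit on $L$ qubits, to precision $\varepsilon$ and with post-selection allowed. Let $S(t)$ be the mean entropy at time $t$ of an initially maximally mixed state, and let $t_*=\min_t\,(t+e^{S(t)})$. We prove that the complexity at time $T$ is $\min(T,t_*)$, up to factors polynomial in $L$ and $\log(1/\varepsilon)$. This holds for the brickwork chain with projective measurements at every fixed rate, and for weak measurements of fixed strength on any connected architecture. The upper bound holds at every precision, while the lower bound requires $\varepsilon\le e^{-\mathrm{poly}(L)}$. At such precision, complexity is exponential exactly when extensive entropy survives for an exponential time. We also treat a local version of the monitored quantum dot, in which measurements are separated by scrambling circuits. There both bounds hold at small constant precision, and complexity saturates at the square root of the dot's purification time, up to polynomial factors.

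## I. Introduction

A random unitary circuit cannot be compressed. Its complexity, the least number of gates that reproduces it, grows essentially linearly for an exponentially long time. This was shown first for exact reproduction [1], then for exponentially small error [2], and finally for constant error [3,4]. Measurements oppose this growth, because they make a system forget its past. The speed of forgetting distinguishes the two phases of monitored dynamics [5,6]. A maximally mixed state purifies quickly in the disentangling phase, but only after an exponentially long time $\tau_{\rm P}$ in the entangling phase.

Bulchandani, Sondhi and Chalker [7] solved a model of the entangling phase, the monitored Haar-random quantum dot. Its entropy obeys
$$S(t)\approx\log\tau_{\rm P}-\log t,\qquad 1\ll t\ll\tau_{\rm P}. \tag{1}$$
They conjectured that its singular-value statistics are universal, a proposal supported by replica arguments [8]. They closed by discussing how far the long-time state of a local circuit resembles a Gaussian random vector, and how their results might bear on computational complexity.

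The closest rigorous result on that question is due to Suzuki, Haferkamp, Eisert and Faist [9]. They proved that the *exact* complexity of the brickwork chain becomes exponential for measurement rates $p<1/2$ and stays polynomial for $p>1/2$. This threshold is that of bond percolation, whereas numerics place the purification transition near $p=0.17$ [10]. Ref. [9] observed that an approximate measure of complexity is likely to behave differently. To our knowledge, neither the threshold nor the saturation value of such a measure has been determined.

Here we show that both are fixed by the purification curve $S(t)$. The reason is that a state can be specified by the last $t$ steps of the circuit, together with the roughly $e^{S(t)}$ amplitudes that survive those steps. The shortest such description has length
$$t_*=\min_{t\ge1}\big(t+e^{S(t)}\big). \tag{2}$$
We prove that this description is accurate and that, at precision $e^{-\mathrm{poly}(L)}$, no substantially shorter circuit exists. When Eq. (1) holds, $t_*$ is of order $\sqrt{\tau_{\rm P}}$. Complexity then stops growing long before the system has purified.

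The main work is the lower bound. We must deduce from the survival of entropy alone that varying the gates moves the final state in many independent directions. We do this by joining time intervals in a binary tree, and at each junction comparing the actual gates with gates that implement a random Clifford unitary. The argument treats the Born rule exactly and does not require knowing which phase the circuit is in.

We first define the models, state the results, and prove a general upper bound and a general criterion for lower bounds. We next evaluate both for a local version of the quantum dot. We then turn to measurements at a constant rate.

## II. Complexity and purification

### A. Models and results

Throughout, $N=2^L$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\sigma_k$ for the $k$th largest singular value. Positive constants $c,C$ may change from line to line. All gates are independent and Haar distributed on $U(4)$.

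**Model P.** Here $L$ is even. A time step applies gates to the bonds $(1,2),(3,4),\dots$ of an open chain, and then to $(2,3),(4,5),\dots$. After each gate, each of its qubits is independently measured in the $Z$ basis with a fixed probability $p\in[0,1]$.

**Model W.** A time step applies gates to a fixed sequence of at most $L^2$ pairs, which form a connected graph on all the qubits. Measurement locations are chosen as in Model P. The Kraus operators are $\sqrt{(1\pm\mu Z)/2}$, with fixed strength $0<\mu<1$.

**Model II′.** This is Model II of Ref. [7] with its Haar unitary replaced by a circuit of $\mathrm{poly}(L)$ gates in a fixed layout covering all qubits. We require this circuit to be a 3-design with relative error $N^{-2}$. That is, its threefold twirl lies between $1\pm N^{-2}$ times the Haar twirl in the completely positive order. A brickwork ring of depth $O(L)$ suffices [3, Corollary 1.7]. Each step ends with a projective measurement of a fixed set of $\ell\ge1$ qubits. We put $M=2^{L-\ell}$. The corresponding dot has $\tau_{\rm P}^{-1}=(M-1)^{-1}-(N-1)^{-1}$ [7], so $\tau_{\rm P}$ is of order $M$.

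Let $\psi(T)$ be the state after $T$ steps, starting from $|0\cdots0\rangle$. Probabilities refer to random gates, random measurement locations and Born-distributed outcomes. Let $S(t)$ be the mean von Neumann entropy along trajectories that start from the maximally mixed state, and define $t_*\le N+1$ by Eq. (2).

The complexity $\mathcal C_\varepsilon(\psi)$ is the least number of two-qubit gates in a circuit that prepares, from $|0\cdots0\rangle$, a state within trace distance $\varepsilon$ of $\psi$. The circuit may have any connectivity, may post-select computational-basis measurements, and may use ancillas that are post-selected at the end. This is an approximate version of the measure $C_m$ of Ref. [9]. Our upper bounds use post-selection. Our lower bounds apply in particular to unitary circuits.

**Theorem 1.** *Consider Model P or Model W. There is a constant $\alpha$ such that, for all sufficiently large $L$, every $T\ge1$ and every $0<\varepsilon<1/2$, the following hold with probability at least $1-1/L$:*
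$$\mathcal C_\varepsilon(\psi(T))\le L^{\alpha}\log(1/\varepsilon)\,\min(T,t_*), \tag{3}$$
$$\mathcal C_\varepsilon(\psi(T))\ge\big\lfloor L^{-\alpha}\min(T,t_*)\big\rfloor\qquad\text{if }\varepsilon\le e^{-L^\alpha}. \tag{4}$$

The function $S(t)$ is non-increasing [11]. Hence, for $\varepsilon=e^{-L^\alpha}$ and $T\ge2N$, Theorem 1 gives two equivalences:

- The complexity is exponential in $L$ if and only if $S(\lceil e^{cL}\rceil)\ge cL$ for some $c>0$. This is the mixed phase in the sense of Ref. [6].
- The complexity is polynomial if and only if $S(t)$ falls to $O(\log L)$ in polynomial time.

**Theorem 2.** *Consider Model II′. For every $\eta>0$ there is $c>0$ such that, whenever $\min(T,\sqrt M)\ge1/c$ and $0<\varepsilon\le c$, with probability at least $1-\eta$,*
$$\frac cL\min(T,\sqrt M)\le\mathcal C_\varepsilon(\psi(T))\le\mathrm{poly}(L)\log(1/\varepsilon)\min(T,\sqrt M).$$

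In this model, measuring a single qubit per step already limits the complexity to $2^{L/2}\mathrm{poly}(L)$ at constant precision.

### B. Low-rank approximation of Kraus operators

Let $\omega$ denote the gates and measurement locations. Let $K=K_{\mathbf m}$ be the Kraus operator of $t$ consecutive steps with outcomes $\mathbf m$. The first operation on each qubit is a Haar gate, so the law of the family $(K_{\mathbf m})$ is invariant under right multiplication by product unitaries.

For any function $f$ of the singular values, $\mathbb E_\omega\sum_{\mathbf m}fK^\dagger K$ therefore commutes with all product unitaries and is a multiple of the identity. Thus the Born distribution of the singular values does not depend on the input state.

Put $\rho=K^\dagger K/\|K\|_2^2$, whose mean entropy is $S(t)$. For $k\ge1$, let $\Pi$ project onto the eigenvalues of $\rho$ that are at least $1/k$, and define
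$$w(t,k)=\mathbb E\,\mathrm{Tr}[\rho\Pi].$$

**Lemma 1.** *Write $w=w(t,k)$. For the Kraus operator $K$ of $rt$ steps there is a matrix $R$ with*
$$\mathrm{rank}(K-R)\le rk,\qquad \mathbb E_\omega\sum_{\mathbf m}\|R\|_2^2=N(1-w)^r. \tag{5}$$
*Moreover,*
$$w\big(t,e^{S(t)+1}\big)\ge\frac1{L+1},\qquad w(t,k)\le\frac{2(t+4k)\log L}{t_*}. \tag{6}$$

*Proof.* Split $K=K^{(r)}\cdots K^{(1)}$ into intervals of $t$ steps. Set $R^{(i)}=K^{(i)}(1-\Pi^{(i)})$ and $R=R^{(r)}\cdots R^{(1)}$. Telescoping writes $K-R$ as a sum of $r$ terms of rank at most $k$. Invariance under product unitaries gives $\mathbb E_\omega\sum R^{(i)\dagger}R^{(i)}=(1-w)\mathbb 1$. Independence of the intervals then gives Eq. (5).

The eigenvalues below $1/k$ contribute at least $(1-w)\log k$ to $S(t)$. This gives the first inequality in Eq. (6).

For the second, assume $w>0$. After $rt$ steps, the weight outside the largest $rk$ eigenvalues is at most $\|R\|_2^2/\|K\|_2^2$, by the Eckart–Young theorem. Its mean is therefore at most $(1-w)^r$, so
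$$S(rt)\le\log(2rk)+(1-w)^r\log N.$$
Taking $r=\lceil w^{-1}\log L\rceil$ yields $t_*\le r(t+4k)$. ∎

**Lemma 2.** *In all three models, for any $T,t,k$ with $w(t,k)>0$, with probability at least $1-1/N$,*
$$\mathcal C_\varepsilon(\psi(T))\le\mathrm{poly}(L)\,\log(1/\varepsilon)\,\frac{t+k}{w(t,k)}.$$

*Proof.* Let $r=\lceil w^{-1}\log(4N^4/\varepsilon^2)\rceil$. If $T\le rt$, we use the monitored circuit itself, implementing each weak measurement with an ancilla.

Otherwise let $\varphi$ be the normalized state $rt$ steps before the end, and apply Lemma 1 to these last steps. Among the bases of the range of $K-R$ formed from its columns, choose one of maximal volume. By Cramer's rule, every column is a combination of these with coefficients of modulus at most one. Hence $(K-R)\varphi=(K-R)\chi$ for a vector $\chi$ with at most $rk$ nonzero entries, each of modulus at most $\sqrt N$.

It follows that $\|K\varphi-K\chi\|\le2N\|R\|_2$. The Born weight is $\|K\varphi\|^2$, so
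$$\mathbb E\,\frac{\|K\varphi-K\chi\|^2}{\|K\varphi\|^2}\le4N^3(1-w)^r\le\frac{\varepsilon^2}N .$$
By Markov's inequality, the state defined by $K\chi$ is within $\varepsilon$ of $\psi(T)$ with probability at least $1-1/N$. A state with $rk$ nonzero amplitudes can be prepared with $O(rkL)$ gates [12]. We then apply $K$ by post-selection. ∎

Choose $t$ to attain Eq. (2), and take $k=e^{S(t)+1}$. Lemma 2, Eq. (6) and the trivial bound $\mathrm{poly}(L)\,T$ prove Eq. (3).

### C. Linear response and incompressibility

A *mark* is a Pauli matrix assigned to a leg of a gate. The choice of marks may depend on the measurement locations but on nothing else. Let $\psi_{\mathbf m}$ be the unnormalized output, $\hat\psi$ its normalization, and $\psi_{\mathbf m,j}$ the output with mark $j$ inserted. The *response matrix* $J^\perp$ has columns
$$(1-\hat\psi\hat\psi^\dagger)\,\psi_{\mathbf m,j}/\|\psi_{\mathbf m}\|.$$

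The rank of such a matrix controls exact complexity [1,9]. For unitary circuits, Li [4] obtained constant-error bounds from the response to individual gates. The following version allows for the Born rule and for post-selected competing circuits.

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. Suppose there are at most $n$ marks, and that with probability at least $1-\eta$ the matrix $J^\perp$ has $d\ge1$ singular values at least $\sigma$, where $0<\sigma,\eta<1$. Put $\kappa^2=\sigma^2d/n$. Then for $\varepsilon\le c\eta\kappa^2$,*
$$\mathbb P\Big[\mathcal C_\varepsilon(\psi(T))\le\frac{cd}{\log(d+L)}\Big]\le3\eta+2e^{-cd}.$$

*Proof.* We perturb the circuit slightly and show that any approximation to its output reveals about $d$ random signs.

*The perturbation.* At each mark $P_j$ insert $e^{i\theta_jP_j}$. The $\theta_j$ are independent centred Gaussians of variance $s^2/n$, where $s=c_1\eta\kappa$ and $c_1$ is a small constant. By Haar invariance, the perturbed circuit has the original law.

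The vector $\Psi(\theta)=\bigoplus_{\mathbf m}\psi_{\mathbf m}(\theta)$ has norm one. So does the vector $\Psi_E$ obtained by inserting the Pauli matrices of any set $E$ of marks. We have
$$\Psi(\theta)=\sum_Ea_E\Psi_E,\qquad a_E=\prod_{j\in E}i\sin\theta_j\prod_{j\notin E}\cos\theta_j .$$
Terms with different $E$ have different parities in the $\theta_j$, so they are orthogonal on average. Furthermore,
$$|a_\emptyset-1|\le\tfrac12\|\theta\|^2,\qquad |a_{\{j\}}-i\theta_j|\le\tfrac12|\theta_j|\|\theta\|^2,\qquad \sum_{|E|\ge2}\mathbb E|a_E|^2\le\tfrac12s^4 .$$
Hence
$$\mathbb E\Big\|\Psi(\theta)-\Psi_\emptyset-i\sum_j\theta_j\Psi_{\{j\}}\Big\|^2\le5s^4,\qquad \mathbb E\|\Psi(\theta)-\Psi_\emptyset\|^2\le4s^2. \tag{7}$$

The perturbed and unperturbed Born laws differ in total variation by at most $\|\Psi(\theta)-\Psi_\emptyset\|$. At a cost of $2s\le\eta$ in probability, we may therefore draw $\mathbf m$ from the unperturbed law, independently of $\theta$.

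Write $\psi_{\mathbf m}(\theta)/\|\psi_{\mathbf m}\|=\hat\psi+\zeta$, and let $\zeta^\perp$ be the part of $\zeta$ orthogonal to $\hat\psi$. By Eq. (7) and Markov's inequality, both $\|\zeta\|^2$ and $\|\zeta^\perp-iJ^\perp\theta\|$ are at most $Cs^2/\eta$, except with probability $\eta$.

*Recovering the signs.* Define
$$y(\chi)=(1-\hat\psi\hat\psi^\dagger)\chi\chi^\dagger\hat\psi/\|\chi\|^2 .$$
This map is 1-Lipschitz in trace distance, and $y(\hat\psi+\zeta)=\zeta^\perp+O(\|\zeta\|^2)$. Choosing $c_1$ and then $c$ small, every $\varepsilon$-approximation $\chi$ of the perturbed state satisfies
$$\|y(\chi)-iJ^\perp\theta\|\le\varepsilon+Cs^2/\eta\le s\kappa/100. \tag{8}$$

Every positive matrix $G$ satisfies $\mathrm{Re}\,G\ge G/2$. On the event in the hypothesis, the real-linear map $\theta\mapsto iJ^\perp\theta$ therefore has $d$ singular values at least $\sigma/\sqrt2$. Let $e_1,\dots,e_d$ be the corresponding left singular vectors. Then
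$$\mathrm{Re}\langle e_i,iJ^\perp\theta\rangle=\beta_i\xi_i,\qquad \beta_i\ge\sigma s/\sqrt{2n},$$
where, given $\omega$ and $\mathbf m$, the $\xi_i$ are independent standard Gaussians.

Except with probability $e^{-cd}$, at most $d/5$ indices have $|\xi_i|\le1/10$. By Eq. (8), at most $d/50$ of the others can have $\mathrm{sgn}\,\mathrm{Re}\langle e_i,y(\chi)\rangle\ne\mathrm{sgn}\,\xi_i$. Thus $\chi$ predicts at least $3d/4$ of the signs correctly.

*Counting.* A circuit with $g$ gates has at most $(2g+L)^{2g}$ layouts. Absorb its projections into its gates, and regard these as arbitrary $4\times4$ matrices. Then $\|\chi\|^2\,\mathrm{Re}\langle e_i,y(\chi)\rangle$ is a polynomial of degree $2g$ in $32g$ real variables.

By Warren's theorem [13], $d$ real polynomials of degree at most $D$ in $v\le d$ variables take at most $(8eDd/v)^v$ sign patterns, zeros included. For $g\le cd/\log(d+L)$, all circuits together therefore produce at most $e^{d/16}$ patterns. This list does not depend on $\theta$. By Hoeffding's inequality, each pattern predicts $3d/4$ of the signs with probability at most $e^{-d/8}$. A union bound completes the proof. ∎

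## III. Measurements separated by scrambling

### A. Moments of Kraus operators

We now prove Theorem 2. Let $q=N/M$ be the number of outcomes per step. Consider $1\le t\le\sqrt M$ steps, and put
$$\tilde K=q^{t/2}K,\qquad x=t\,(1/M-1/N)\in[t/2M,\,t/M].$$
Angle brackets in this section denote the average over gates and *uniformly* distributed outcomes.

Let $\lambda$ be a partition of $j\in\{2,3\}$, and let $\Pi_\lambda$ be its isotypic projector on $j$ copies of the Hilbert space. Let $P$ be a rank-$M$ projector. By Schur–Weyl duality, the Haar average of $(qU^\dagger PU)^{\otimes j}\Pi_\lambda$ is
$$\Pi_\lambda\prod_{\square\in\lambda}\frac{1+c_\square/M}{1+c_\square/N},$$
where $c_\square$ is the content of a box. The operator being averaged is positive, so the design reproduces this within factors $1\pm N^{-2}$. Iterating, for every positive $X$,
$$\big\langle\mathrm{Tr}[\Pi_\lambda\tilde K^{\otimes j}X\tilde K^{\dagger\otimes j}]\big\rangle=\big(1+c_\lambda x+O(x^2)\big)\,\mathrm{Tr}[\Pi_\lambda X]. \tag{9}$$
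Here $c_\lambda=1,-1$ for $\lambda=(2),(1,1)$, and $c_\lambda=3,0,-3$ for $\lambda=(3),(2,1),(1,1,1)$.

### B. Long times: saturation

Let $Y=\tilde K^\dagger\tilde K$. Sample a trajectory with its Born weight $\mathrm{Tr}\,Y/N$, and then an eigenvalue $y$ of $Y$ with probability $y/\mathrm{Tr}\,Y$. Then $\mathbb Ey^{j-1}=\langle\mathrm{Tr}\,Y^j\rangle/N$. We use
$$\mathrm{Tr}\,Y^2=\mathrm{Tr}[(\Pi_{2}-\Pi_{11})Y^{\otimes2}],\qquad \mathrm{Tr}\,Y^3=\mathrm{Tr}[(\Pi_3-\tfrac12\Pi_{21}+\Pi_{111})Y^{\otimes3}].$$
The two-copy projectors have ranks $N(N\pm1)/2$. The three-copy projectors have ranks $N(N+1)(N+2)/6$, $2N(N^2-1)/3$ and $N(N-1)(N-2)/6$. Equation (9) gives, for large $M$,
$$\mathbb Ey=1+Nx+O(Nx^2),\qquad \mathbb Ey^2=1+3Nx+O(N^2x^2),\qquad \mathbb E\,\mathrm{Tr}\,Y\le2N .$$

Since $Nx\ge1$, the Paley–Zygmund inequality shows that $y\ge Nx/4$ with probability bounded below. Markov's inequality for $\mathrm{Tr}\,Y$ then gives $\mathbb P[y/\mathrm{Tr}\,Y\ge cx]\ge c$. In other words, $w(t,CM/t)\ge c$. Lemma 2 with $t=\lfloor\sqrt M\rfloor$, together with the trivial bound, gives the upper bound of Theorem 2.

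### C. Short times: linear growth

Consider the last $t=\min(T,\lfloor\eta\sqrt M\rfloor)$ steps, and condition on the normalized state entering them. At the start of each step, place an $X$ mark on one of the qubits in the measured set. Let $v_0$ be the output of $\tilde K$, and let $v_j$ be the output with mark $j$ inserted.

For $i<j$, the vectors $v_i$ and $v_j$ are exactly orthogonal just after the $j$th insertion, because the marked qubit is in opposite basis states. At that moment their tensor product has equal weight in $\Pi_2$ and $\Pi_{11}$. Also $\langle\|v_i\|^2\rangle=1$ and, by Eq. (9), $\langle\|v_i\|^4\rangle=1+O(x)$ at every intermediate time. Applying Eq. (9) to the remaining steps gives $\langle|v_i^\dagger v_j|^2\rangle=O(x)$.

The Gram matrix $G$ of $v_0,\dots,v_t$ therefore satisfies
$$\big\langle\|G-1\|_2^2\big\rangle\le Ct^2x\le C\eta^2t .$$
It has at most $4\|G-1\|_2^2$ eigenvalues below $1/2$. The Born density $\|v_0\|^2$ has mean one and variance $O(x)$.

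Hence, with Born probability $1-O(\eta^2+\sqrt x)$, we have $\|v_0\|^2\le2$, and $G$ has at least $t/2+1$ eigenvalues of size at least $1/2$. Projecting out $v_0$ loses at most one of them. So $J^\perp$ has at least $t/2$ singular values of size at least $1/2$.

Lemma 3 applies with $\kappa^2\ge1/8$. After rescaling $\eta$, this proves Theorem 2. ∎

## IV. Measurements at a constant rate

It remains to prove Eq. (4). We regard the circuit as a tensor network whose vertices are gates. A projective measurement closes a wire, fixing both of its ends in a basis state. All other wires are open.

In Model P the network is a rotated square lattice, with extra wires along its two sides. We use two standard facts about planar bond percolation [14]. For $p<1/2$, the probability that a closed dual path reaches distance $L$ from a given point is at most $e^{-cL}$. For $p\ge1/2$, a closed dual path crosses a box of fixed aspect ratio with probability bounded below.

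For $p\ge1/2$, such a crossing and two closed side wires reduce the Kraus operator of $L$ steps to rank one. Thus $w(L,1)\ge c$, and Eq. (6) gives $t_*=O(L\log L)$. Equation (4) is then trivial. From now on we assume $p<1/2$ in Model P.

### A. Embedding Clifford unitaries

A *mixer* is a set $B$ of gates, together with a division of all other gates into an earlier and a later side, with the following properties.

1. No open wire joins the two sides directly.
2. Each side is joined to $B$ by the same number $a\le L$ of open wires. Thus $B$ defines a $2^a\times2^a$ matrix $B(u)$, multilinear in its gates $u$.
3. For every outcome record and every Clifford unitary $U$ on $a$ qubits, the gates can be replaced by matrices of norm at most one so that $B(u)=c_BU$, with $c_B\ge e^{-C|B|}$.

A block of time steps *contains* a mixer if the first step of the block and everything before it lie on the earlier side, while its last step and everything after it lie on the later side.

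We use that the Clifford group is a unitary 2-design, and that each of its elements is a product of $O(a^2)$ single-qubit and controlled-$Z$ gates [15]. Using swaps, $O(a^3)$ such gates suffice on any connected graph.

**Lemma 4.** *There is $h=\mathrm{poly}(L)$ such that a block of $h$ steps contains a mixer with probability at least $1-N^{-3}$ over the measurement locations.*

*Proof for Model W.* Let $B$ consist of $O(L^3)$ whole steps. Choose each gate to be the desired unitary, multiplied by the inverses of the measurement operators that follow it and by $(1-\mu)/2$. ∎

*Proof for Model P.* We carry qubits along open paths and couple them through bridges, as in Ref. [9]. The additional requirement here is that the paths use *every* open wire entering or leaving $B$.

Call $L$ consecutive steps a row, and $L+2$ consecutive rows a cell. A *rung* is an open path within a row that joins the two sides of the chain. In a slab of polynomial height, every row has a rung except with probability $e^{-cL}$. Fix one rung per row. By planarity, any path traversing a row meets its rung.

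For a slab $\Sigma$, let $f(\Sigma)\le L$ be the maximal number of edge-disjoint open paths from the gates before $\Sigma$ to the gates after it. By Menger's theorem, this is also the minimal number of open wires in a cut separating those two sets. Let $X_i$ be the value of $f$ on cells $i$ and $i+1$ together.

*Step 1: minimal cuts are local.* Suppose $\Sigma$ consists of at least two cells and all its rows have rungs. We claim that $f(\Sigma)$ is the minimum of the $X_i$ within it. Clearly it is at most this minimum.

Conversely, a minimal cut splits at most $L$ rungs. List the unsplit rungs in order, preceded by the gates before $\Sigma$ and followed by the gates after it. Two consecutive entries lie on opposite sides of the cut, with at most $L$ rows between them. Every path traversing a suitable pair of adjacent cells meets both entries, and so uses a wire of the cut. This proves the claim.

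*Step 2: two distant minimal cuts.* Let $H=L^5$. Take three groups of $H$ consecutive indices, separated by gaps of two indices. The minima $Y_1,Y_2,Y_3$ of $X_i$ over the groups are independent and identically distributed in $\{0,\dots,L\}$. Summing over values up to a median and using Cauchy–Schwarz gives
$$\mathbb P[Y_1=Y_3\le Y_2]\ge\frac1{8(L+1)} .$$

Call $i$ exceptional if $X_i$ is strictly below the preceding $H$ values. Among $H$ consecutive indices at most $L+1$ are exceptional, since their values strictly decrease. By stationarity, one of the four gap indices is exceptional with probability at most $4(L+1)/H$.

So with probability at least $1/(10L)$, all rungs exist and the whole slab has $f=Y_1=Y_3=:a$. Choose a cut of size $a$ in the first group and another in the third. Let $B$ be the set of gates between them. Properties 1 and 2 hold. There are $a$ edge-disjoint paths through the slab, and each uses exactly one wire of each cut.

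Choose such paths with minimal total length. At any gate shared by two paths, pair the incoming with the outgoing wires so that they do not cross. Minimality excludes cycles, so we obtain simple paths $\gamma_1,\dots,\gamma_a$, ordered from left to right.

*Step 3: the paths do not backtrack far.* Call the cells strictly between those of the first and third groups the middle zone. Suppose a path visits a gate in this zone and afterwards visits another, also in this zone, that is at least $10L^3$ steps earlier in time.

Let $\Sigma$ consist of the first $2L+1$ complete rows later than the second gate. The path traverses $\Sigma$ forwards in time, leaving it at a gate $x$. It then makes an excursion of length at least $9L^3$. It then traverses $\Sigma$ backwards, entering it at a gate $y$.

A residual move follows an unused open wire at cost $+1$, or follows a used wire against its direction at cost $-1$. Let $\mathcal A$ be the set of gates reachable from $x$ by residual moves within $\Sigma$. It contains the forward traversal.

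Every open wire between $\mathcal A$ and $\Sigma\setminus\mathcal A$ carries a path out of $\mathcal A$. Paths can enter $\mathcal A$ only through the $2L$ wires on the boundary of $\Sigma$, so there are at most $2L$ such wires. Some rung is therefore not split by $\mathcal A$. This rung meets the forward traversal, so it lies in $\mathcal A$. It also meets the backward traversal, so $y\in\mathcal A$.

Go from $x$ to $y$ by a simple residual path within $\Sigma$, at cost at most $3L^3$, and return backwards along the excursion. This closed walk has negative cost, so it contains a simple cycle of negative cost. Rerouting along that cycle shortens the family of paths, which is a contradiction.

*Step 4: implementing gates.* The middle zone has height of order $L^7$. It contains more than enough rungs, spaced $11L^3$ steps apart, to assign one to each of $O(L^3)$ gates. By Step 3, every path meets these rungs in order.

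A single-qubit gate is applied at a point where the relevant path meets its assigned rung. For a controlled-$Z$ between $\gamma_j$ and $\gamma_{j+1}$, follow the rung from the left. Let $y$ be its first gate on $\gamma_{j+1}$, and let $x$ be its last gate on $\gamma_j$ that is not after $y$.

If $x=y$, apply the controlled-$Z$ there. Otherwise the intervening segment lies strictly between the two paths, so no path uses it. Copy the $Z$ value onto this segment at $x$, and use it to control $Z$ at $y$.

All other tensors transmit the paths and segments unchanged. Fix each remaining leg in $|0\rangle$ if its wire is open, and in the recorded outcome if it is closed. Every tensor has Hilbert–Schmidt norm at most 2. Halving each gives property 3 with $c_B=2^{-|B|}$.

Finally, repeating this construction in $L^3$ well-separated slabs gives the stated probability. ∎

### B. Comparing typical gates with chosen gates

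The next lemma is a Remez-type small-ball estimate, in the spirit of Ref. [16], adapted to the Born rule.

**Lemma 5.** *Fix a set of $g$ gates. Condition on the measurement locations, all outcomes and all other gates. Let $F(u)$ be a vector-valued holomorphic polynomial of degree at most $n$ in each of the $g$ gates. Let $F_{\max}$ be the maximum of $\|F\|$ over matrices of norm at most one. Then*
$$\mathbb P\big[\|F(u)\|<e^{-ns}F_{\max}\big]\le e^{Cg-s/2}.$$

*Proof.* Assume $F_{\max}>0$. By the maximum principle applied to the singular values of each matrix, it is attained at a tuple $u^0$ of unitaries. Replacing $F$ by its component along $F(u^0)$, we may assume it is scalar.

For a one-variable polynomial $f$ of degree at most $n$, factorization and Hölder's inequality give
$$\int_{|z|=1}|f(z)|^{-1/2n}\,\frac{|dz|}{2\pi}\le C\,|f(1)|^{-1/2n}.$$
Here we used that $\int(|1-a|/|z-a|)^{1/2}|dz|$ is bounded uniformly in $a\in\mathbb C$.

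By Weyl's integration formula, a Haar gate can be written $u_i=u_i^0V_i\,\mathrm{diag}(z_i)V_i^\dagger$. The four phases $z_i$ are independent of $V_i$ and have bounded density. Integrating the $4g$ phases in turn gives
$$\mathbb E_{\rm Haar}\,(F_{\max}/\|F\|)^{1/2n}\le C^g. \tag{10}$$

The conditional Born density is $\|\psi_{\mathbf m}(u)\|^2/\mathbb E_{\rm Haar}\|\psi_{\mathbf m}\|^2$. Equation (10) with $F=\psi_{\mathbf m}$ and $n=1$, followed by Jensen's inequality, bounds this density by $C^{4g}$. Markov's inequality completes the proof. ∎

### C. Joining two time intervals

We next show that a Clifford unitary separates most response directions of an earlier interval from those of a later one. The difficulty is that the later directions themselves depend on the unitary, and may be badly conditioned. We remove the poorly behaved directions using a determinant potential, a device familiar from outlier removal [17].

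**Lemma 6.** *Let $0<\delta\le\sigma\le1/2$, $0<\gamma<1$ and $k\ge14n\log(1/\delta)/\gamma$. Let $K,A_1,\dots,A_n$ be linear maps from a space of qubits of dimension $N'$ to a common Hilbert space, with $\sigma_k(K)\ge\sigma$ and $\|A_i\|\le1/\sigma$. Write $A(\varphi)=[A_1\varphi,\dots,A_n\varphi]$.*

*Let $\psi$ be a unit vector. Let $V$ be an isometry with at most $n$ columns, all orthogonal to $\psi$. For a uniformly random Clifford unitary $U$, the matrix*
$$H=V^\dagger U^\dagger K^\dagger\big[1+\delta^{-2}A(U\psi)A(U\psi)^\dagger\big]^{-1}KUV$$
*has on average at most $16\gamma n$ eigenvalues below $\sigma^2/(2N')$.*

*Proof.* Completing the square gives
$$x^\dagger Hx=\min_z\big(\|KUVx-A(U\psi)z\|^2+\delta^2\|z\|^2\big).$$
Let $\Pi_0$ project onto the top $k$ right singular vectors of $K$. There is a contraction $Q$ with $QK=\sigma\Pi_0$. Put $\tilde A_i=QA_i/\sigma$, so that $\|\tilde A_i\|\le\delta^{-2}$. For every projector $\Pi\le\Pi_0$,
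$$x^\dagger Hx\ge\sigma^2\min_z\big(\|\Pi UVx-\Pi\tilde A(U\psi)z\|^2+\delta^2\|z\|^2\big). \tag{11}$$

We choose $\Pi$ independently of $U$. Define
$$G_{ij}=\delta^2\,\mathbb 1_{ij}+\frac{\mathrm{Tr}[\tilde A_i^\dagger\Pi\tilde A_j]}{N'},\qquad D_i=\sum_j\Pi\tilde A_j(G^{-1/2})_{ji},\qquad \Omega=\frac1{N'}\sum_iD_iD_i^\dagger .$$
Then $\mathrm{Tr}\,\Omega\le n$. Start with $\Pi=\Pi_0$. Whenever $\Omega$ has a unit eigenvector $y$ with eigenvalue above $\gamma$, replace $\Pi$ by $\Pi-yy^\dagger$ and recompute.

This replaces $G$ by $G^{1/2}(1-\Theta)G^{1/2}$, where $\Theta_{ij}=\mathrm{Tr}[D_i^\dagger yy^\dagger D_j]/N'$. The matrix $\Theta$ is positive with trace above $\gamma$, so $\det G$ falls by a factor of at least $e^\gamma$. Since always $\delta^{2n}\le\det G\le\delta^{-5n}$, the procedure stops within $k/2$ steps. At that point $\|\Omega\|\le\gamma$, and $\Pi$ has rank $k'\ge k/2$.

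Now form the block matrix
$$\Xi=\begin{pmatrix}\sqrt{N'/k'}\;\Pi UV&D(U\psi)\\0&\delta G^{-1/2}\end{pmatrix}.$$
If the unit vectors $v,v'$ are equal or orthogonal, the 2-design property shows that
$$\mathbb E\,v^\dagger U^\dagger XUv'=\frac{v^\dagger v'\,\mathrm{Tr}X}{N'},\qquad \mathrm{Var}\big(v^\dagger U^\dagger XUv'\big)\le\frac{2\|X\|_2^2}{N'^2}. \tag{12}$$
Thus $\mathbb E\,\Xi^\dagger\Xi=1$. Summing the variances over the four blocks gives
$$\mathbb E\|\Xi^\dagger\Xi-1\|_2^2\le\frac{2n^2}{k'}+\frac{4n\,\mathrm{Tr}\,\Omega}{k'}+2\,\mathrm{Tr}\,\Omega^2\le4\gamma n .$$
So $\Xi^\dagger\Xi$ has on average at most $16\gamma n$ eigenvalues below $1/2$.

The minimizer $z(x)$ in Eq. (11) is linear in $x$. If $x^\dagger Hx<\sigma^2\|x\|^2/(2N')$, then the vector $\xi=(\sqrt{k'/N'}\,x,\,-G^{1/2}z(x))$ satisfies $\|\Xi\xi\|^2<\|\xi\|^2/2$. The map $x\mapsto\xi$ is linear and injective, so the min–max principle gives the claim. ∎

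### D. The lower bound

**Parameters.** Let $g=\mathrm{poly}(L)$ bound the number of gates in a block of $h$ steps. Choose $\Lambda=C(g+L)$ so that Lemma 5 with $s=\Lambda$ fails with probability at most $N^{-5}$. Put
$$b=L^2\Lambda,\qquad\delta=e^{-b},\qquad\gamma=L^{-3}.$$
Let $n$ be the largest power of two not exceeding $L^{-\alpha_0}\min(T,t_*)$, and let $k=\lceil14(n+1)b/\gamma\rceil$.

By Eq. (6), a sufficiently large constant $\alpha_0$ ensures $nh\le T$ and $w(nh,4k)\le L^{-2}$. We may assume $n\ge L$, since otherwise Eq. (4) is trivial for $\alpha\ge\alpha_0+2$. Below we discard a fixed number of events, each of probability $O(L^{-2})$.

Divide the last $nh$ steps into $n$ blocks. By Lemma 4 we may choose a mixer in each of the first $n-1$ blocks, using only the measurement locations. The Kraus operator of these steps becomes
$$K=K_nB_{n-1}K_{n-1}\cdots B_1K_1 .$$
For each $j<n$, place an $X$ mark and a $Z$ mark on one wire joining $K_j$ to $B_j$, at its end in $B_j$. The rank bound below guarantees that such a wire exists outside the discarded events. Both Pauli matrices are symmetric, so the time orientation of the wire is immaterial.

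For an interval $I=[i,j]$, write $K_I=K_jB_{j-1}\cdots K_i$ and $\hat K_I=K_I/\|K_I\|$.

**Norms and singular values.** Hilbert–Schmidt norms are submultiplicative under contraction of tensors, so $\|B_j\|\le2^g$. For a random Clifford unitary on $a$ qubits, $\mathbb E\|K'UK''\|_2^2=2^{-a}\|K'\|_2^2\|K''\|_2^2$. Property 3 of a mixer, Lemma 5 and a union bound therefore give
$$\|K_{[i,l]}\|=e^{\pm O(\Lambda)}\,\|K_{[j+1,l]}\|\,\|K_{[i,j]}\|\qquad\text{for all }i\le j<l. \tag{13}$$
In particular, inserting one mark into any $\hat K_I$ gives an operator of norm at most $e^{O(\Lambda)}$.

Since $w(nh,4k)\le L^{-2}$, we may assume that the eigenvalues of $K^\dagger K/\|K\|_2^2$ below $1/(4k)$ have total weight at least $1/2$. Those below $1/(4N)$ have total weight at most $1/4$. Hence at least $k$ eigenvalues lie between these values, and $\sigma_k(K)\ge\|K\|/(2\sqrt N)$. With Eq. (13), this gives
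$$\sigma_k(\hat K_I)\ge e^{-O(\Lambda)}\qquad\text{for every }I. \tag{14}$$
This is the only point at which the survival of entropy enters.

**Inputs on a binary tree.** Bisect $[1,n]$ repeatedly. Each internal node $I$ has an earlier half $I_1$, a later half $I_2$, and a mixer between them. Assign to it an independent uniformly random Clifford unitary $U_I$ of the size of that mixer.

Let $\varphi_{[1,n]}$ be the actual normalized state entering the last $nh$ steps. Define the other inputs recursively by
$$\varphi_{I_1}=\varphi_I,\qquad\varphi_{I_2}=U_I\psi_I,\qquad\psi_I=\frac{K_{I_1}\varphi_I}{\|K_{I_1}\varphi_I\|},$$
with an arbitrary choice if the denominator vanishes. Each $\varphi_I$ depends only on the part of the circuit before $I$ and on the unitaries assigned to its ancestors.

We may assume that at every node
$$\|\hat K_I\varphi_I\|\ge e^{-O(\Lambda)}. \tag{15}$$
At the root, the Born probability that $\|K\varphi\|\le\|K\|/N$ is at most $\sum_{\mathbf m}\|K\|_2^2/N^2=1/N$. Equation (13) transfers this bound to all nodes that begin at 1.

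At any other node, $\varphi_I$ is a unit vector rotated by an independent Clifford unitary. By Eq. (12) and Chebyshev's inequality, its weight on the top $k$ right singular vectors is at least $k/(2N)$, except with probability $8/k$. Equation (14) and a union bound over fewer than $2n$ nodes give Eq. (15).

**The recursion.** Let $J_I$ be the matrix whose columns are $\hat K_I\varphi_I$ and the vectors obtained from it by inserting one mark with index $j\in I$. It has at most $2|I|+1$ columns and norm at most $e^{O(\Lambda)}$. Define
$$\Phi(J)=\tfrac12\log\det\big(1+\delta^{-2}J^\dagger J\big)\ge0 .$$
Thus $\Phi/b$ is a smoothed count of the singular values above $\delta$. We use three elementary properties.

(i) Multiplying each of $m$ singular values by a factor at least $e^{-s}$, where $s\ge0$, lowers $\Phi$ by at most $ms$.

(ii) Restricting $J$ to a subspace of codimension $m$ does not raise $\Phi$. By interlacing, it lowers $\Phi$ by at most $\frac m2\log(1+\delta^{-2}\|J\|^2)$.

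(iii) $\Phi([J,A])=\Phi(A)+\Phi\big((1+\delta^{-2}AA^\dagger)^{-1/2}J\big)$.

At a leaf $j<n$ we have $J_I=[v,Xv,Zv]$ with $\|v\|\ge e^{-O(\Lambda)}$. Since $\langle X\rangle^2+\langle Z\rangle^2\le1$, one of the pairs $(v,Xv)$ and $(v,Zv)$ has Gram determinant at least $\|v\|^4/2$. Hence
$$\Phi(J_I)\ge2b-O(\Lambda). \tag{16}$$

At an internal node, let $u$ be the gates of the central mixer. Let $J(u)$ be defined as $J_I$ is, but normalized by $\|K_{I_1}\|\|K_{I_2}\|$ in place of $\|K_I\|$. Neither this factor nor $\varphi_I$ depends on $u$, so $J(u)$ is multilinear in $u$.

By the Cauchy–Binet formula, $e^{\Phi(J(u))}$ is the norm of the vector of all minors of $J(u)/\delta$. This vector is a polynomial of degree at most $2|I|+1$ in each gate. Lemma 5 compares the actual gates with gates for which $B(u)=c_BU_I$, and a union bound does so at all nodes at once.

For these chosen gates, the columns of $J(u)$ are those of $[\hat K_{I_2}U_IJ_{I_1},\,J_{I_2}]$, apart from one repeated column and factors $e^{\pm O(\Lambda)}$. Using Eqs. (13) and (15) and property (i), we obtain
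$$\Phi(J_I)\ge\Phi\big([\hat K_{I_2}U_IJ_{I_1},\,J_{I_2}]\big)-O(|I|\Lambda). \tag{17}$$

Apply Lemma 6 to $\hat K_{I_2}$, with $\psi=\psi_I$ and $\sigma=e^{-O(\Lambda)}$. Take the $A_i$ to be $\hat K_{I_2}$ and its marked versions, padded with zeros to $|I|+1$ operators. Then $A(U_I\psi_I)$ is $J_{I_2}$ up to zero columns. Take the columns of $V$ to be an orthonormal basis of $\mathrm{range}(J_{I_1})\cap\psi_I^\perp$. None of these choices depends on $U_I$.

Let $\Delta_I\le|I|$ be the number of small eigenvalues of the resulting matrix $H$. Given any circuit and record satisfying Eqs. (13) and (14), we have $\mathbb E\Delta_I\le32\gamma|I|$.

Consider the vectors $x$ for which $J_{I_1}x$ lies in the image under $V$ of the span of the other eigenvectors of $H$. They form a subspace of codimension at most $1+\Delta_I$, on which
$$\big\|(1+\delta^{-2}J_{I_2}J_{I_2}^\dagger)^{-1/2}\hat K_{I_2}U_IJ_{I_1}x\big\|\ge e^{-O(\Lambda)}\|J_{I_1}x\| .$$
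Equation (17) and properties (i)–(iii) now give
$$\Phi(J_I)\ge\Phi(J_{I_1})+\Phi(J_{I_2})-(1+\Delta_I)\,b-O(|I|\Lambda). \tag{18}$$

**Summing over the tree.** There are $n-1$ internal nodes, with $\sum_I|I|=n\log_2n\le nL$. By Markov's inequality, $\sum_I\Delta_I\le n/8$ except with probability $O(L^{-2})$. Equations (16) and (18) then yield, for large $L$,
$$\Phi(J_{[1,n]})\ge2(n-1)b-(n-1)b-\frac{nb}8-O(nL\Lambda)\ge\frac{3nb}4 .$$

A singular value below $\delta$ contributes less than 1 to $\Phi$, and any other contributes at most $b+O(\Lambda)$. Thus $J_{[1,n]}$ has at least $n/2+1$ singular values of size at least $\delta$.

The matrix $J_{[1,n]}$ involves only the actual circuit. The response matrix is obtained from it by projecting out the first column and multiplying by $\|K\|/\|K\varphi\|\ge1$. So, with probability $1-O(L^{-2})$, the matrix $J^\perp$ has $n/2$ singular values of size at least $\delta$.

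Finally, apply Lemma 3 with at most $2n$ marks, $d=n/2$, $\sigma=\delta$ and $\eta=CL^{-2}$. For $\varepsilon\le cL^{-2}e^{-2b}$, it gives $\mathcal C_\varepsilon(\psi(T))\ge cn/L$ with probability $1-O(L^{-2})$. Since $b$ is polynomial in $L$, this proves Eq. (4) and completes the proof of Theorem 1. ∎

## V. Conclusion

We have shown that the purification curve of a monitored Haar-random circuit determines the post-selected complexity of its states at precision $e^{-\mathrm{poly}(L)}$. The percolation threshold of Ref. [9] governs exact preparation. Once polynomially many digits of accuracy suffice, the relevant question is whether extensive entropy survives for an exponential time. Our proof establishes this equivalence without locating the purification transition or proving that the mixed phase occurs at a positive rate.

The results also bear on the analogue of Berry's conjecture discussed in Ref. [7]. The long-time state of the Haar-random dot is a Gaussian vector in $M$ dimensions, which takes of order $M$ parameters to specify. When the Haar unitaries are replaced by scrambling circuits of polynomial size, the state is specified at every time by only $\sqrt M\,\mathrm{poly}(L)$ gates at constant precision.

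Two questions remain open. The first is whether Eq. (4) holds at constant precision, as its counterpart does in Model II′. Our comparison of typical and chosen gates loses too much to decide this. The second is the value of $t_*$ at a constant measurement rate. If Eq. (1) holds to within $O(\log L)$ at the single time $t=\lceil\sqrt{\tau_{\rm P}}\rceil$, Theorem 1 extends the square-root law to these circuits. Rare events may delay the onset of Eq. (1) beyond that time [8], in which case Eq. (2) still gives the saturation value.
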